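# A Short Proof of Incoherence Inheritance for Tensor Robust CUR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Tensor robust CUR (TRCUR) denoises a hyperspectral image using only a sample of its slices. Its analysis, due to Salut and Anderson, rests on three inequalities showing that a subtensor of an incoherent low-rank tensor is incoherent. We derive sharp versions of all three from the identity $AA^\dagger A=A$. They concern the singular vectors of the nonzero singular values, hold for every set of slices, and do not involve the condition number $\kappa$. The first two published inequalities follow at once. The third follows when $\kappa\ge\sqrt r$, where $r$ is the tubal rank, and we give a counterexample to it for every $1\le\kappa<\sqrt r$. We also prove the accompanying bound for uniform sampling, with a corrected exponent, without quoting a matrix concentration inequality.

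**INDEX TERMS** Tensor robust CUR, incoherence, T-product, sampling without replacement, low-rank tensor recovery.

## I. INTRODUCTION

A noisy hyperspectral image is commonly modeled as a low-rank tensor plus sparse errors. Tensor robust principal component analysis (TRPCA) can separate the two parts when the low-rank part is incoherent, meaning that its singular vectors are spread over many coordinates [1]. The computation is expensive for large images. Salut and Anderson [2] therefore apply TRPCA to two sampled subtensors and assemble the outputs by a CUR formula.

For this to work, the subtensors must inherit incoherence. That is the content of the main theorem, Theorem 1, of [2]. Its proof uses an auxiliary singular value decomposition and a formula for the pseudo-inverse of a product. It bounds the singular values and their inverses separately, which costs a factor $\kappa$.

We avoid these computations. The singular vectors of a subtensor lie in the ranges of two known factors, and this inclusion already gives the optimal bounds. The paper makes three contributions.

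1) We prove the inheritance theorem in a few lines, without $\kappa$ and without assuming that the subtensor keeps the rank.
2) We prove the sampling estimate that accompanies it directly, by removing one sampled index and solving a differential inequality.
3) We show that our three inheritance bounds can be attained simultaneously. The same example shows that two formulas of [2] are false as printed: inequality (20) when $\kappa<\sqrt r$, and the probability in Theorem 2, whose exponent has an extra factor $r$. We prove corrected forms of both.

## II. RELATED WORK

Cai et al. [3, Thm. 3.1] bounded the incoherence of a rank-preserving column submatrix, with a factor $\kappa$. Salut and Anderson [2] carried that argument over to the T-product. Su et al. [4] gave a version for tensor completion, and Cai and Huang [5] treated tensor trains. The guarantees in these papers also depend on a condition number.

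The closest result to ours is the earlier lemma of Mackey et al. [6, Lemma 4]. For sufficiently many uniformly sampled columns of a matrix, they obtained all three bounds without $\kappa$ and with the correct power of $r$. The form of our bounds is therefore theirs in the matrix case. Their argument first establishes that the rank is preserved and then computes the orthogonal projectors of the submatrix. We need neither step. The observation that replaces them, Lemma 1 below, is elementary, and a matrix form of it appears in Liu and Moitra [7, Claim 2.7].

For the sampling estimate, both [2] and [3] quote Tropp [8, Lemma 3.4]. That lemma combines the matrix Chernoff inequality, proved in [9] through Lieb's concavity theorem, with the comparison of sampling with and without replacement by Gross and Nesme [10]. We obtain Tropp's lower-tail bound, with the same constants, using neither tool. Differential inequalities for the expected trace exponential were used by Mackey et al. [11], and our Lemma 2 is a relative of their mean value trace inequality. Removing one summand is the size-bias argument for scalar Chernoff bounds; see Arratia and Baxendale [12].

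## III. PRELIMINARIES

Script letters denote real third-order tensors with $n_3$ frontal slices. We write $\mathcal A_I=\mathcal A_{I::}$ for the subtensor of horizontal slices indexed by $I$. The lateral slice $\vec e_i$ has a single nonzero entry, a one in position $(i,1,1)$.

### A. T-PRODUCT

Apply the discrete Fourier transform to the tubes of $\mathcal A$. We call the resulting frontal slices $\bar A^{(k)}$ the Fourier slices, and we collect them in a block-diagonal matrix $\bar A$. The tensors $\mathcal A*\mathcal B$, $\mathcal A^T$, $\mathcal A^\dagger$ and $\mathcal I$ correspond to $\bar A\bar B$, $\bar A^H$, the Moore–Penrose inverse $\bar A^\dagger$ and the identity matrix [2], [13]. In particular, $\mathcal A*\mathcal A^\dagger*\mathcal A=\mathcal A$.

### B. NORMS AND CONDITION NUMBER

The spectral norm $\|\mathcal A\|=\|\bar A\|$ is submultiplicative and invariant under transposition. The matrix $\bar A$ is unitarily equivalent to the block circulant matrix of $\mathcal A$, which contains every entry of $\mathcal A$. Hence the largest absolute entry satisfies

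$$\|\mathcal A\|_\infty\le\|\mathcal A\|. \tag{1}$$

The condition number of $\mathcal L$ is $\kappa=\|\bar L\|/\sigma_{\min}(\bar L)\ge1$, where $\sigma_{\min}$ is the least nonzero singular value.

### C. COMPACT T-SVD

Throughout, $\mathcal L\in\mathbb R^{n_1\times n_2\times n_3}$ has tubal rank $r=\max_k\operatorname{rank}\bar L^{(k)}\ge1$. Taking an SVD of each Fourier slice gives the compact T-SVD $\mathcal L=\mathcal W*\mathcal S*\mathcal V^T$. Here $\mathcal S$ has size $r\times r\times n_3$, the matrix $\bar S$ is diagonal and nonnegative, and $\mathcal W^T*\mathcal W=\mathcal V^T*\mathcal V=\mathcal I$.

For a subtensor $\mathcal C=\mathcal W_{\mathcal C}*\mathcal S_{\mathcal C}*\mathcal V_{\mathcal C}^T$, Fourier slices of unequal rank give rise to columns attached to zero singular values. These padding columns are not determined by $\mathcal C$, and we set them to zero. Then $\|\mathcal W_{\mathcal C}\|,\|\mathcal V_{\mathcal C}\|\le1$ and

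$$\mathcal W_{\mathcal C}=\mathcal C*\mathcal V_{\mathcal C}*\mathcal S_{\mathcal C}^\dagger,\qquad \mathcal V_{\mathcal C}=\mathcal C^T*\mathcal W_{\mathcal C}*\mathcal S_{\mathcal C}^\dagger. \tag{2}$$

The proof in [2] inverts $\mathcal S_{\mathcal C}$, so no padding occurs in the case treated there. Orthonormal padding is discussed in Remark 1.

### D. TENSOR INCOHERENCE CONDITIONS

The incoherence conditions of [2] are

$$\max_i\|\mathcal W^T*\vec e_i\|\le\sqrt{\frac{\mu_1r}{n_1n_3}}, \tag{3}$$

$$\max_j\|\mathcal V^T*\vec e_j\|\le\sqrt{\frac{\mu_2r}{n_2n_3}}, \tag{4}$$

$$\|\mathcal W*\mathcal V^T\|_\infty\le\sqrt{\frac{\mu_3r}{n_1n_2n_3^2}}. \tag{5}$$

The squared row norms of a Fourier slice of $\mathcal W$ or $\mathcal V$ sum to $r$, so $\mu_1,\mu_2\ge n_3$. We never need to assume (5) for $\mathcal L$.

### E. TENSOR ROBUST CUR

TRPCA splits its input as $\mathcal A+\mathcal B$ so as to minimize $\|\mathcal A\|_*+\lambda\|\mathcal B\|_1$, where $\|\mathcal A\|_*=\|\bar A\|_*/n_3$ is the tensor nuclear norm. Given $\mathcal X=\mathcal L+\mathcal E$ and index sets $I,J$, TRCUR applies TRPCA to $\mathcal X_{:J:}$ and $\mathcal X_{I::}$. From the low-rank outputs $\hat{\mathcal C}$ and $\hat{\mathcal R}$, it returns $\hat{\mathcal C}*(\hat{\mathcal R}_{:J:})^\dagger*\hat{\mathcal R}$. We write

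$$\mathcal C=\mathcal L_{:J:},\quad \mathcal R=\mathcal L_{I::},\quad \mathcal U=\mathcal L_{IJ:},\quad \alpha=\|(\mathcal W_I)^\dagger\|,\quad \beta=\|(\mathcal V_J)^\dagger\|.$$

Slices are always selected before a transpose or pseudo-inverse is taken.

## IV. PROPOSED PROOF

Section IV-A contains the whole proof of the main theorem. The remaining subsections prove the companion results and apply them to TRCUR.

### A. INCOHERENCE OF A SUBTENSOR

**Theorem 1:** *Let $\mathcal L$ satisfy (3) and (4). For every nonempty $J\subseteq\{1,\dots,n_2\}$, the subtensor $\mathcal C=\mathcal L_{:J:}$, with the compact T-SVD of Section III-C, satisfies*

$$\max_i\|\mathcal W_{\mathcal C}^T*\vec e_i\|\le\sqrt{\frac{\mu_1r}{n_1n_3}}, \tag{6}$$

$$\max_j\|\mathcal V_{\mathcal C}^T*\vec e_j\|\le\beta\sqrt{\frac{\mu_2r}{n_2n_3}}, \tag{7}$$

$$\|\mathcal W_{\mathcal C}*\mathcal V_{\mathcal C}^T\|_\infty\le\beta\sqrt r\,\sqrt{\frac{\mu_1\mu_2r}{n_1n_2n_3^2}}. \tag{8}$$

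Theorem 1 of [2] assumes in addition that $\mathcal C$ has tubal rank $r$. It asserts (6), then (7) with $\beta\kappa$ in place of $\beta$, and finally

$$\|\mathcal W_{\mathcal C}*\mathcal V_{\mathcal C}^T\|_\infty\le\beta\kappa\sqrt{\frac{\mu_1\mu_2r}{n_1n_2n_3^2}}. \tag{9}$$

Our theorem implies the first two assertions, and it implies (9) when $\kappa\ge\sqrt r$. For every other pair $(r,\kappa)$, Section V-A gives a counterexample to (9).

**Lemma 1:** *If $\mathcal Q=\mathcal A*\mathcal B$ and $\|\mathcal Q\|\le1$, then $\|\mathcal Q^T*\vec e_j\|\le\|\mathcal A^\dagger\|\,\|\mathcal A^T*\vec e_j\|$ for every $j$.*

*Proof:* Since $\mathcal A*\mathcal A^\dagger*\mathcal A=\mathcal A$, we have $\vec e_j^{\,T}*\mathcal Q=(\vec e_j^{\,T}*\mathcal A)*\mathcal A^\dagger*\mathcal Q$. Take norms. □

*Proof of Theorem 1:* Substituting $\mathcal C=\mathcal W*\mathcal S*\mathcal V_J^T$ into (2) shows that

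$$\mathcal W_{\mathcal C}=\mathcal W*\mathcal B_1,\qquad \mathcal V_{\mathcal C}=\mathcal V_J*\mathcal B_2$$

for some tensors $\mathcal B_1,\mathcal B_2$. Lemma 1 gives (6), because $\|\mathcal W^\dagger\|=1$. It also gives (7), because every horizontal slice of $\mathcal V_J$ is a horizontal slice of $\mathcal V$. The $(i,j)$ tube of $\mathcal W_{\mathcal C}*\mathcal V_{\mathcal C}^T$ is $(\mathcal W_{\mathcal C}^T*\vec e_i)^T*(\mathcal V_{\mathcal C}^T*\vec e_j)$. By (1), its entries are bounded by the product of the bounds (6) and (7). This is (8). □

The singular values enter only through $\mathcal B_1$ and $\mathcal B_2$, which are never estimated. This is why $\kappa$ does not appear.

*Remark 1:* Suppose that $\bar V_J$ has full column rank. Then $\mathcal C$ has tubal rank $r$, and the ranges of $\bar W^{(k)}$ and $\bar V_J^{(k)}$ have dimension $r$. We may complete the singular vectors of $\bar C^{(k)}$ to orthonormal bases of these ranges, respecting conjugate symmetry in $k$ so that the tensors stay real. The two factorizations in the proof persist, so (6)–(8) also hold with this orthonormal padding.

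*Remark 2:* In [1], conditions (3) and (4) use the Frobenius norm. Theorem 1 remains true if that norm is used in (3), (4), (6) and (7). In Lemma 1, use $\|\mathcal A*\mathcal B\|_F\le\|\mathcal A\|_F\|\mathcal B\|$. For (8), use Cauchy–Schwarz, since each entry of the tube is the inner product of one lateral slice with a cyclic shift of the other.

### B. UNIFORM SAMPLING

For $0\le\delta<1$, put $h(\delta)=e^{-\delta}/(1-\delta)^{1-\delta}\le1$.

**Theorem 2:** *Let $\mathcal L$ satisfy (4), and let $\gamma>0$. Choose $J$ uniformly among the subsets of $\{1,\dots,n_2\}$ of a fixed size $|J|\ge\gamma\mu_2r$. With probability at least $1-rn_3\,h(\delta)^{\gamma n_3}$, the matrix $\bar V_J$ has full column rank and*

$$\beta\le\sqrt{\frac{n_2}{(1-\delta)|J|}}. \tag{10}$$

The next lemma measures the effect of one summand on a matrix exponential.

**Lemma 2:** *If $A$ is Hermitian, $0\preceq X\preceq bI$ and $\theta\ge0$, then*

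$$\operatorname{tr}(Xe^{A-\theta X})\ge e^{-\theta b}\operatorname{tr}(Xe^A).$$

*Proof:* Put $B=A-tX$ and $f(t)=\operatorname{tr}(Xe^B)$. The derivative of $e^B$ is $-\int_0^1e^{sB}Xe^{(1-s)B}ds$. For fixed $t$, work in an orthonormal eigenbasis of $B$, with eigenvalues $\lambda_k$. Convexity of the scalar exponential gives

$$\begin{aligned}
-f'(t)&=\sum_{k,l}|X_{kl}|^2\int_0^1e^{s\lambda_k+(1-s)\lambda_l}\,ds\\
&\le\sum_{k,l}|X_{kl}|^2\,\frac{e^{\lambda_k}+e^{\lambda_l}}2=\operatorname{tr}(X^2e^B)\le bf(t).
\end{aligned}$$

Thus $e^{bt}f(t)$ is nondecreasing. □

*Proof of Theorem 2:* Write $n=n_2$, $m=|J|$, $p=m/n$, $d=rn_3$ and $b=\mu_2r/(n_2n_3)$. Let $X_j$ be the $d\times d$ block-diagonal matrix of $\mathcal V^T*\vec e_j*\vec e_j^{\,T}*\mathcal V$. Then

$$0\preceq X_j\preceq bI,\qquad \sum_{j=1}^nX_j=I,\qquad G_J:=\sum_{j\in J}X_j=\bar V_J^H\bar V_J.$$

For $\theta\ge0$, let $\phi(\theta)=\mathbb E\operatorname{tr}e^{-\theta G_J}$. Draw the elements of $J$ in random order, call the last one $j$, and put $K=J\setminus\{j\}$. Given $K$, the mean of $X_j$ is $(I-G_K)/(n-m+1)$. By symmetry of the draws and Lemma 2,

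$$\begin{aligned}
-\phi'(\theta)&=m\,\mathbb E\operatorname{tr}(X_je^{-\theta G_J})\\
&\ge me^{-\theta b}\,\mathbb E\operatorname{tr}(X_je^{-\theta G_K})\\
&=\frac{me^{-\theta b}}{n-m+1}\,\mathbb E\operatorname{tr}\big((I-G_K)e^{-\theta G_K}\big).
\end{aligned} \tag{11}$$

Let $x$ be a uniformly chosen eigenvalue of the random matrix $G_K$. Its mean is $x_0=(m-1)/n$, because $\mathbb EG_K=x_0I$. Taking expectations in $(x_0-x)(e^{-\theta x}-e^{-\theta x_0})\ge0$ gives $\mathbb E[(1-x)e^{-\theta x}]\ge(1-x_0)\mathbb Ee^{-\theta x}$. Therefore

$$\mathbb E\operatorname{tr}\big((I-G_K)e^{-\theta G_K}\big)\ge(1-x_0)\,\mathbb E\operatorname{tr}e^{-\theta G_K}\ge\frac{n-m+1}{n}\,\phi(\theta).$$

The last step holds because $G_K\preceq G_J$, so each ordered eigenvalue of $G_K$ is at most that of $G_J$. Now (11) gives $-\phi'(\theta)\ge pe^{-\theta b}\phi(\theta)$. Integrating from $\phi(0)=d$ yields

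$$\phi(\theta)\le d\exp\big(-p(1-e^{-\theta b})/b\big).$$

Choose $\theta$ with $e^{-\theta b}=1-\delta$. By Markov's inequality,

$$\mathbb P\{\lambda_{\min}(G_J)\le(1-\delta)p\}\le e^{\theta(1-\delta)p}\phi(\theta)\le d\,h(\delta)^{p/b}.$$

Finally, $p/b\ge\gamma n_3$. Outside this event, $G_J$ is invertible and $\beta^2=1/\lambda_{\min}(G_J)$, which gives (10). □

### C. HORIZONTAL SLICES AND THE LINKAGE TENSOR

**Theorem 3:** *Let $\mathcal L$ satisfy (3) and (4). For every nonempty $I$, the subtensor $\mathcal R=\mathcal L_{I::}$ satisfies*

$$\max_i\|\mathcal W_{\mathcal R}^T*\vec e_i\|\le\alpha\sqrt{\frac{\mu_1r}{n_1n_3}},\qquad \max_j\|\mathcal V_{\mathcal R}^T*\vec e_j\|\le\sqrt{\frac{\mu_2r}{n_2n_3}},$$

*and $\|\mathcal W_{\mathcal R}*\mathcal V_{\mathcal R}^T\|_\infty$ is at most the product of these two bounds. If $I$ is uniform of a fixed size $|I|\ge\gamma\mu_1r$ with $\gamma>0$, then with probability at least $1-rn_3h(\delta)^{\gamma n_3}$, the matrix $\bar W_I$ has full column rank and $\alpha^2\le n_1/((1-\delta)|I|)$.*

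*Proof:* Apply Theorems 1 and 2 to $\mathcal L^T=\mathcal V*\mathcal S*\mathcal W^T$. □

This corresponds to Theorems 3 and 4 of [2], where $n_1$ and $n_2$ are interchanged in (22) and (23). The next result gives the norm bound of [2, Thm. 5], together with the known T-CUR identity [14].

**Theorem 4:** *If $\bar W_I$ and $\bar V_J$ have full column rank, then*

$$\mathcal L=\mathcal C*\mathcal U^\dagger*\mathcal R,\qquad \|\mathcal U^\dagger\|\le\frac{\alpha\beta}{\sigma_{\min}(\bar L)}.$$

*In particular, when the events of Theorems 2 and 3 both occur,*

$$\|\mathcal U^\dagger\|\le\frac1{(1-\delta)\sigma_{\min}(\bar L)}\sqrt{\frac{n_1n_2}{|I||J|}}.$$

*Proof:* We work with the block-diagonal matrices and omit the bars. We have $U=W_ISV_J^H$, and both $W_I^\dagger W_I$ and $V_J^\dagger V_J$ are the identity. Hence $C=WW_I^\dagger U$ and $R=U(V_J^\dagger)^HV^H$, so

$$CU^\dagger R=WW_I^\dagger U(V_J^\dagger)^HV^H=WSV^H=L.$$

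The matrix $Z=(V_J^\dagger)^HS^\dagger W_I^\dagger$ satisfies $UZU=U$. Thus $U^\dagger=(U^\dagger U)Z(UU^\dagger)$. The outer factors are orthogonal projectors, so $\|U^\dagger\|\le\|Z\|\le\alpha\beta\|S^\dagger\|$. □

### D. EXACT RECOVERY BY TRCUR

As in [2], recovery follows by combining incoherence with the guarantee for the TRPCA subroutine. We state that guarantee here. None of Theorems 1–4 depends on it.

Lu et al. [1, Thm. 4.1] provide positive constants $c_1,c_2,\rho_r,\rho_s$ with the following property. Let an $s\times t\times n_3$ tensor have tubal rank $r$. Suppose its orthonormal T-SVD factors satisfy (3)–(5), for its own dimensions, with a common parameter $\mu$ and with the Frobenius norm in (3) and (4). Add errors whose signs follow a fixed pattern and whose support is uniform of a given size at most $\rho_sstn_3$. Put $N=\max(s,t)n_3$. If

$$\mu r\log^2N\le\rho_r\min(s,t)\,n_3, \tag{12}$$

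then TRPCA with $\lambda=N^{-1/2}$ recovers the tensor with probability at least $1-c_1N^{-c_2}$.

**Corollary 1:** *Let $\mathcal L$ satisfy (3) and (4). Suppose each position belongs to the support of $\mathcal E$ independently with the same probability $\rho\le\rho_s/2$, and the signs follow a fixed pattern. Choose $I$ and $J$ uniformly with fixed sizes, independently of $\mathcal E$, where*

$$m:=\min(|I|,|J|)\ge\frac{2\mu_1\mu_2r^2}{\rho_rn_3}\log^2\big(\max(n_1,n_2)n_3\big).$$

*Then TRCUR, with the above choice of $\lambda$ in each subproblem, returns $\mathcal L$ except with probability at most*

$$2rn_3\exp\Big(-\frac{mn_3}{7r\max(\mu_1,\mu_2)}\Big)+2e^{-\rho_s^2m^2n_3/2}+c_1(n_1n_3)^{-c_2}+c_1(n_2n_3)^{-c_2}.$$

*Proof:* Use Theorems 2 and 3 with $\delta=1/2$ and $\gamma=m/(r\max(\mu_1,\mu_2))$. Since $h(1/2)=\sqrt{2/e}<e^{-1/7}$, the first term bounds the probability that either event fails. Fix $I,J$ for which both hold.

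The Frobenius norm of a lateral slice is at most its spectral norm. By Theorems 1 and 3 and Remark 1, both $\mathcal C$ and $\mathcal R$ therefore have tubal rank $r$ and meet the incoherence hypothesis of [1] with $\mu=2\mu_1\mu_2r$. The assumption on $m$ gives (12).

Each subtensor has at least $m^2n_3$ entries. By the scalar Hoeffding inequality, its corrupted fraction exceeds $\rho_s$ with probability at most $e^{-\rho_s^2m^2n_3/2}$. Conditional on its size, the error support within that subtensor is uniform. The last two terms thus bound the remaining failure probabilities of the two TRPCA calls. When both calls succeed, Theorem 4 shows that the output is $\mathcal L$. □

## V. RESULTS ON SHARPNESS

The following examples show that Theorem 1 is sharp and that our two corrections to [2] are necessary.

### A. EQUALITY IN THEOREM 1

Fix integers $r\ge2$ and $q,n_3\ge1$, and a number $\kappa\ge1$. Split $n_1=n_2=rq$ indices into $r$ groups of size $q$. Let the columns of $P\in\mathbb R^{rq\times r}$ be the normalized indicators of the groups. Give $\mathcal L$ the first frontal slice

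$$P\operatorname{diag}(\kappa,1,\dots,1)P^T$$

and set its other frontal slices to zero. Every Fourier slice equals this matrix. Hence $\mathcal L$ has tubal rank $r$ and condition number $\kappa$, with $\mu_1=\mu_2=n_3$ and $\mu_3=rn_3^2$.

Take any nonempty $J$, and let $\ell$ be the smallest positive number of indices that it takes from a group. Then $\beta=\sqrt{q/\ell}$. The left singular vectors of $\mathcal C$ are the normalized indicators of the groups that meet $J$. The right singular vectors are the normalized indicators of their intersections with $J$. The two sides of (6), (7) and (8) are therefore equal, with respective values

$$\frac1{\sqrt q},\qquad\frac1{\sqrt\ell},\qquad\frac1{\sqrt{q\ell}}.$$

The right side of (9) is $\kappa/\sqrt r$ times the last value. So if $\kappa<\sqrt r$, inequality (9) fails for every $J$, including all choices that preserve the rank.

### B. THE JOINT INCOHERENCE PARAMETER

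Assuming $\mu_3\le\mu_1\mu_2$ does not restore (9). Take $n_3=1$, and let the columns of $L\in\mathbb R^{5\times32}$ be all the sign vectors, divided by $\sqrt{32}$. The rows are orthonormal, so $r=5$ and $\kappa=\mu_1=\mu_2=\mu_3=1$.

Select the five columns forming $C=(2I-\mathbf 1\mathbf 1^T)/\sqrt{32}$. The matrix in parentheses has eigenvalues $2,2,2,2,-3$. Hence $\beta=\sqrt{32}/2$ and $W_CV_C^T=I-\frac25\mathbf 1\mathbf 1^T$. The left side of (9) is $3/5$, and the right side is $1/2$.

### C. THE SAMPLING EXPONENT

Theorem 2 of [2] claims (10) with failure probability at most $rn_3h(\delta)^{\gamma rn_3}$. The same exponent is used in its Theorems 4 and 5. In the example of Section V-A, take $n_3=1$, $q=8$, $\gamma=4$, $|J|=4r$ and $\delta=1/2$. Then (10) reads $\beta\le2$.

If $J$ meets the first group exactly once, then $\beta=\sqrt8>2$. Since half of all indices are sampled, the probability of this event tends to $8/2^8=1/32$ as $r\to\infty$. The claimed failure bound $r(2/e)^{2r}$ tends to zero, so it is false for large $r$. For $n_3=1$, our exponent agrees with [3, Thm. 3.5].

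## VI. CONCLUSION

Incoherence passes to a subtensor because its singular vectors lie in the ranges of $\mathcal W$ and $\mathcal V_J$. One pseudo-inverse identity turns this fact into three sharp bounds. They imply the first two inequalities of the main theorem of [2], and they imply the third for exactly those pairs $(r,\kappa)$ for which it is valid in general. The uniform sampling estimate follows from a differential inequality. Under the sample-size and noise assumptions of Corollary 1, these results and the TRPCA guarantee of [1] give exact recovery with the stated probability.
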